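\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{History-dependent tie-breaking rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two players who meet in $T$ ratio-form contests with ties, without discounting, and ask what a designer gains by letting the tie-breaking rule depend on the list of past winners. Under the usual concavity conditions, if ties have any positive probability in the one-shot equilibrium, such rules turn almost the entire surplus into effort as $T$ grows, and they do so in the unique subgame perfect equilibrium. Under mild regularity conditions, we also find the exact order of the surplus that the best rule fails to extract. It is $\sum_{n\le T}p(1/n)$, where $p(1/n)$ is the chance of winning outright with a fraction $1/n$ of the rival's effort. The one exception is the case of equal values and $p'(0)\le 1/2$, where it stays bounded. In Jia's lottery contest with equal values, the players' total rent can be kept bounded if and only if equal efforts produce a tie with probability at least $1/3$.
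\end{abstract}

\section{Introduction}

Rivals often meet many times, and a tie between them is often settled by looking at their record. A boxing champion keeps the title after a drawn bout, and a tied knockout match may go to the side that won an earlier meeting. Such a rule biases the current contest. It also makes the right to win future ties a part of today's prize, at no cost to the designer. In this paper, we ask how much effort the designer can obtain through this second channel.

We take the ratio-form contest with ties of Goel and Goyal \cite{GG}, with its linear costs and concavity conditions, and repeat it $T$ times without discounting. Each contest awards its own prize, worth $V_1$ to player 1 and $V_2\le V_1$ to player 2. The designer cannot withhold a prize, pay a bonus or overturn an outright win. She only commits to a rule that breaks ties as a function of the list of past winners. In a single contest this is a weak instrument: Goel and Goyal show that ties should go to the weaker player, and that with equal values the rule has no effect on effort.

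We obtain two main results, both for contests in which ties have positive probability in the one-shot equilibrium. First, over a long horizon the designer can induce, in the unique equilibrium, any positive average efforts and winning frequencies that leave both players a positive payoff. In particular, effort per contest can approach the upper bound $V_1$, however rare ties are. For a given target, she can use a fair coin in all but a fixed number of final contests.

Second, we determine how fast the bound is approached. Let $p(\theta)$ be the probability of winning outright with $\theta$ times the rival's effort, and suppose that its elasticity is bounded away from zero near $\theta=0$. If $V_1>V_2$ or $p'(0)>1/2$, the greatest total effort is
\[
V_1T-\Theta\Big(\sum_{n=1}^{T}p(1/n)\Big).
\]
If instead $V_1=V_2$ and $p'(0)\le 1/2$, and $p''$ is bounded near zero, it is $V_1T-O(1)$. In the contest of Jia \cite{Jia} with exponent $r$, the loss is of order $T^{1-r}$ for $r<1$. For $r=1$ it is of order $\log T$, unless values are equal and equal efforts lead to a tie at least a third of the time, in which case it is bounded.

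The paper adds to the literature on draws and tie-breaking in one-shot contests \cite{GG,Jia,Szech,VY}. It also adds to the literature on advantages that depend on past results. The idea that a future bias rewards current effort goes back at least to Meyer \cite{Meyer}. Ridlon and Shin \cite{RS} study handicaps in two-period contests, Barbieri and Serena \cite{BS} study victory-dependent biases in best-of-three contests, and Clark and Nilssen \cite{CN} study head starts that are earned in a series of all-pay auctions. The closest result that we know is due to Deng, Fu, Li and Wu \cite{DFLW}. They characterize when a long series of battles almost fully dissipates a single prize of common value, where the contest rule determines who receives that prize. In our setting every battle carries a prize that its outright winner keeps, values may differ, and we find the order of the optimal loss.

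The paper also draws on the theory of repeated games. We use the recursive method of Abreu, Pearce and Stacchetti \cite{APS}. Our first result is a relative of the finite-horizon folk theorems of Beno\^it and Krishna \cite{BK} and H\"orner and Renault \cite{HR}, in which a final phase supports all earlier play. Its proof uses the half-space arguments of \cite{FL,FLM} and the approachability argument of Blackwell \cite{Bl}. Those folk theorems rely on multiple stage equilibria, whereas each of our games has exactly one equilibrium. H\"orner and Takahashi \cite{HT} give tight worst-case rates of convergence, $(1-\delta)^{1/2}$ and $(1-\delta)^{1/4}$, for finite games with discount factor $\delta$. These results do not cover our game, where the rate is governed by very lopsided contests and the total loss can be bounded.

Section 2 sets up the model. Section 3 describes what the designer can attain, and Section 4 finds the order of the loss under effort-maximizing rules. Section 5 discusses the rule that favors the champion and random rules, and Section 6 concludes. The proofs are in the appendix.

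\section{Model}

Two risk-neutral players take part in $T$ successive contests. In each contest they simultaneously choose efforts $x_1,x_2\ge0$ at unit marginal cost. Let $\theta=x_1/x_2\in[0,\infty]$, with $\theta=1$ if both efforts are zero. Player 1 wins outright with probability $p(\theta)$, player 2 wins outright with probability $p(1/\theta)$, and there is a tie with the remaining probability $p_0(\theta)$. If a tie goes to player 1 with probability $q$, he receives the prize with probability
\[
z_q(\theta)=p(\theta)+qp_0(\theta),
\]
and player 2 receives it with probability $1-z_q(\theta)=z_{1-q}(1/\theta)$. We call the player who receives the prize the \emph{winner}. Each prize is worth $V_i$ to player $i$, where $V_1\ge V_2>0$, and we write $\beta=V_1/V_2$. The players observe past efforts and outcomes, and maximize the undiscounted sum of their payoffs.

Our first assumption is that of \cite{GG}, with continuous second derivatives.

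\begin{assumption}\label{a1}
For every $q\in[0,1]$, the function $z_q$ is continuous on $[0,\infty]$ with $z_q(0)=0$ and $z_q(\infty)=1$. On $(0,\infty)$ it is twice continuously differentiable, with $z_q'>0$, $z_q''<0$ and $2z_q'+\theta z_q''>0$.
\end{assumption}

The second says that ties can occur in the one-shot equilibrium, where $\theta=\beta$.

\begin{assumption}\label{a2}
$p_0(\beta)>0$.
\end{assumption}

We need the equilibrium of a single contest for arbitrary values of winning. The formula in part (i) is from \cite{Baik} and \cite[Theorem 1]{GG}.

\begin{lemma}\label{stage}
Under Assumption \ref{a1}, consider one contest with tie-breaking probability $q$ in which winning is worth $S_i\in\R$ to player $i$.
\begin{enumerate}
\item[(i)] If $S_1,S_2>0$, there is a unique Nash equilibrium, even allowing mixed strategies. With $\theta=S_1/S_2$, let
\[
P_1=z_q(\theta),\qquad P_2=1-P_1,\qquad h=\theta z_q'(\theta),\qquad u_i=P_i-h .
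\]
Player $i$ exerts effort $S_ih$, wins with probability $P_i$ and has payoff $S_iu_i$. Moreover, $0<h<\min\{P_1,P_2\}$.
\item[(ii)] If $S_1,S_2\le0$, the unique equilibrium has zero efforts. The formulas for efforts and payoffs hold with $P_1=z_q(1)$ and $h=0$.
\item[(iii)] If exactly one $S_i$ is positive, there is no equilibrium.
\end{enumerate}
\end{lemma}

A \emph{rule} assigns a number $q\in[0,1]$ to each list of past winners of length less than $T$. By Lemma \ref{stage} and backward induction, the game defined by a rule has at most one subgame perfect equilibrium, and play in it depends only on the list of past winners. We call the rule \emph{admissible} if the equilibrium exists. Constant rules are admissible.

Given an admissible rule, let $X_i$ be player $i$'s expected total effort and $N_i$ his expected number of wins. We call $w_i=N_i-X_i/V_i$ his \emph{account}. It is his payoff measured in prizes. Since he can always exert no effort, $0\le w_i\le N_i$. Since $N_1+N_2=T$,
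\begin{equation}\label{loss}
V_1T-(X_1+X_2)=V_1w_1+V_2w_2+(V_1-V_2)N_2\ \ge 0 .
\end{equation}
The designer wants to maximize $X_1+X_2$. We define her \emph{loss} as
\[
\Gamma(T)=V_1T-\sup\,(X_1+X_2),
\]
where the supremum is over admissible rules. Throughout, constants may depend on $p$, $V_1$ and $V_2$, but not on the horizon.

\section{Attainable effort}

In this section, we describe the outcomes that the designer can induce over a long horizon. Let $\W_n\subset[0,n]^2$ be the set of account pairs of admissible rules for $n$ contests, with $\W_0=\{(0,0)\}$.

Suppose that the continuation accounts are $w^1$ if player 1 wins the current contest and $w^2$ if player 2 does. Write $j$ for the rival of $i$. Winning is then worth $V_is_i$ to player $i$, where $s_i=1+w^i_i-w^j_i$ is his \emph{stake}. By Lemma \ref{stage}, his current account is $w_i=w_i^j+s_iu_i$. Hence, when player $i$ wins, the accounts change by
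\begin{equation}\label{move}
w_i^i-w_i=s_i(1-u_i)-1,\qquad w^i_j-w_j=-s_ju_j .
\end{equation}

We can also read this forwards. A \emph{move} is a triple $(q,s_1,s_2)$ with $s_1,s_2>0$. It determines $\theta=\beta s_1/s_2$ and $u_1,u_2$, and it sends any $w\in\R^2$ to two \emph{successors} $w^1,w^2$ through \eqref{move}. If both successors lie in $\W_n$, then $w\in\W_{n+1}$. Indeed, the designer can use $q$ now and continue with a rule that delivers $w^i$ if player $i$ wins.

The next lemma shows that ties give the designer room to make such moves.

\begin{lemma}\label{seed}
Under Assumptions \ref{a1} and \ref{a2}, for every bounded set $R\subset\R^2$ there are $a\in\R^2$ and $n_0$ such that $a+R\subset\W_{n_0}$.
\end{lemma}

The set $\W_1$ is a segment traced out by $q$. We show that the two curvature conditions in Assumption \ref{a1} force $\W_2$ to contain a disc, and we then add up many such discs. The lemma leads to our first result.

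\begin{theorem}\label{folk}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. Fix $\nu\in(0,1)$, $\bar x_1\in(0,\nu V_1)$ and $\bar x_2\in(0,(1-\nu)V_2)$. There are $n_0$ and $C$ such that, for every $T\ge n_0$, some admissible rule sets $q=1/2$ in the first $T-n_0$ contests and satisfies
\[
|N_1-\nu T|\le C,\qquad |X_1-\bar x_1T|\le C,\qquad |X_2-\bar x_2T|\le C .
\]
In particular, $\Gamma(T)/T\to0$.
\end{theorem}

To prove the result, we find finitely many moves that keep the accounts within a bounded distance of a straight line, whoever wins. The last $n_0$ contests settle the remaining balance.

Every admissible rule has $0\le X_i\le V_iN_i$, so the theorem describes all long-run averages up to closure. Assumption \ref{a2} cannot be dropped. If $p_0(\beta)=0$, then also $p_0'(\beta)=0$, so one-shot efforts and payoffs do not depend on $q$. By backward induction, every rule then leads to the one-shot efforts in every contest.

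\section{Effort-maximizing rules}

In this section, we find the order of $\Gamma(T)$. The relevant quantity is
\[
H(T)=\sum_{n=1}^{T}p(1/n).
\]
Since $p=z_0$ is concave, the slope $p'(0)=\lim_{\theta\downarrow0}p(\theta)/\theta$ exists in $(0,\infty]$. We add a regularity condition, which is automatic when this slope is finite.

\begin{assumption}\label{a3}
$\liminf_{\theta\downarrow0}\theta p'(\theta)/p(\theta)>0$.
\end{assumption}

\begin{theorem}\label{rate}
Under Assumptions \ref{a1}--\ref{a3}, $\Gamma(T)=O(H(T))$. If in addition $V_1>V_2$ or $p'(0)>1/2$, then $\Gamma(T)=\Theta(H(T))$.
\end{theorem}

The main step in the upper bound is the following description of the payoffs that the designer can deliver.

\begin{lemma}\label{triangle}
Under Assumptions \ref{a1}--\ref{a3}, there is $C>0$ such that, for every $n\ge1$, the set $\W_n$ contains every $w$ with $w_1,w_2\ge CH(n)$ and $w_1+w_2\le n-C$.
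\end{lemma}

The difficulty is to hold one account low while its owner keeps losing. We give this player a bounded stake, and give his rival a stake proportional to the gap between the accounts. When the gap is of order $n$, the trailing player earns a rent of order at most $p(1/n)$ per contest. With unequal values, the designer must also keep prizes away from player 2. For this, player 1 repeatedly stakes a fixed fraction of his accumulated gains, as in proportional betting \cite{Kelly}, until he is owed almost all the remaining prizes.

The lower bound has two sources. If $V_1>V_2$, player 2's wins are wasteful, and small accounts require an expected number of them of order at least $\log T$. The second source is easiest to see with equal values. If the trailing player's stake is about one prize and the leader's stake is large, then by \eqref{move} a win changes the leader's account by about $2p'(0)-1$. When $p'(0)>1/2$, the designer's debt to a winning leader grows while the time to repay it runs out, so she has to leave some rent to the other player. When $p'(0)\le1/2$ this obstacle is absent, and she can do better.

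\begin{theorem}\label{bounded}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, $V_1=V_2$, $p'(0)\le1/2$, and $p''$ is bounded near zero. Then $\sup_T\Gamma(T)<\infty$.
\end{theorem}

We now apply the results to two generalizations of the Tullock contest. For the parameters below, both satisfy Assumption \ref{a1}, as shown in the proofs of Lemmas 1 and 2 of \cite{GG}. In both, $p_0>0$ on $(0,\infty)$ and the elasticity of $p$ has a positive limit at zero. The first is due to Vesperoni and Yildizparlak \cite{VY}. It has $p(1/n)\sim n^{-rk}$ and $p'(0)\ge1$.

\begin{corollary}
Let $p(\theta)=\theta^{rk}/(1+\theta^r)^k$ with $k>1$ and $0<rk\le1$. For all values, $\Gamma(T)=\Theta(T^{1-rk})$ if $rk<1$, and $\Gamma(T)=\Theta(\log T)$ if $rk=1$.
\end{corollary}

The second is due to Jia \cite{Jia}. It has $p(1/n)\sim n^{-r}/k$. If $r<1$, then $p'(0)=\infty$. If $r=1$, then $p'(0)=1/k$ and $p''$ is bounded.

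\begin{corollary}
Let $p(\theta)=\theta^r/(\theta^r+k)$ with $k>1$ and $0<r\le1$. Then
\[
\Gamma(T)=
\begin{cases}
\Theta(T^{1-r}) & \text{if } r<1,\\
\Theta(\log T) & \text{if } r=1 \text{ and either } V_1>V_2 \text{ or } k<2,\\
O(1) & \text{if } r=1,\ V_1=V_2 \text{ and } k\ge2.
\end{cases}
\]
\end{corollary}

Here $p_0(1)=(k-1)/(k+1)$. So $k\ge2$ says that equal efforts lead to a tie with probability at least $1/3$.

\section{Discussion}

In this section, we compare our results with a familiar rule and consider public lotteries.

\subsection{The champion retains the title}

The simplest history-dependent rule gives a tie to the winner of the previous contest, and uses a fair coin in the first contest.

\begin{lemma}\label{champion}
Suppose that Assumption \ref{a1} holds and $V_1=V_2=V$, and let $\tau=p_0(1)$. This rule is admissible. With $n$ contests left, each player exerts effort $Vp'(1)(1-\tau^n)/(1-\tau)$. Hence $(X_1+X_2)/T\to Vp'(1)/p(1)<V$.
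\end{lemma}

Relative to any constant rule, the champion's privilege multiplies long-run effort by $1/(1-\tau)$. It therefore does little when ties are rare, in contrast with Theorem \ref{folk}. In Jia's contest with $r=1$ and $k=2$, total effort is $4VT/9$ under a constant rule and $2VT/3-O(1)$ when the champion retains the title. The rule of Theorem \ref{bounded} gives $VT-O(1)$.

\subsection{Random tie-breaking rules}

Goel and Goyal \cite{GG} also let the designer draw $q$ publicly before the contest. Suppose that she may run a public lottery with finitely many outcomes before each contest, and condition on past lotteries as well as past winners. This does not change the order of the loss.

\begin{corollary}\label{random}
Theorems \ref{rate} and \ref{bounded} remain true when such lotteries are allowed.
\end{corollary}

\section{Conclusion}

We study tie-breaking rules that depend on past winners in a long series of ratio-form contests. Under our assumptions, an instrument that is irrelevant for equal players in a single contest extracts almost all of the surplus. The order of the remaining loss depends only on whether the values are equal and on the chances of a player who is heavily outspent.

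Our constructions use commitment, linear costs and the absence of discounting. They remain available if the rule may also depend on which past contests were tied, but we have not proved the lower bounds for that larger class. When $V_1=V_2$, $p'(0)\le1/2$ and $p''$ is unbounded near zero, we only know that $\Gamma(T)=O(\log T)$. Difference-form contests, where large stakes can destroy pure-strategy equilibria, are also left for future work.

\appendix

\section{Proofs for Section 2 (Model)}

\begin{proof}[Proof of Lemma \ref{stage}]
(i) By Assumption \ref{a1}, each payoff is strictly concave in own effort when the rival's effort is positive. The efforts $S_ih$ satisfy the first-order conditions $S_1z_q'(x_1/x_2)=x_2$ and $S_2x_1z_q'(x_1/x_2)=x_2^2$, so they form an equilibrium.

Efforts above $S_i$ are strictly dominated, so all equilibrium strategies have bounded support. Dividing player $i$'s payoff by $S_i$ and adding $x_j/S_j$ leaves best replies unchanged and makes the game constant-sum. Equilibria are therefore interchangeable. Each player has a unique best reply to $S_jh$, so there is no other equilibrium.

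Strict concavity and $z_q(0)=0$ give $h<P_1$. Differentiating $1-z_q(\theta)=z_{1-q}(1/\theta)$ gives $h=\theta^{-1}z'_{1-q}(1/\theta)$, so $h<P_2$ in the same way.

(ii) and (iii). If $S_j\le0$, zero effort is strictly dominant for player $j$. This gives (ii). If also $S_i>0$, player $i$ wins surely with any positive effort, but with probability less than one with zero effort. So he has no best reply.
\end{proof}

\section{Proofs for Section 3 (Attainable effort)}

Let $e_1,e_2$ be the unit vectors of $\R^2$. We use two limits of moves, both read off from \eqref{move}.
\begin{itemize}
\item In a \emph{truce}, $s_1=s_2\to0$. The accounts change by $-e_i$ if player $i$ wins.
\item In a \emph{concession to $i$ with stake $s>0$}, we fix $s_i=s$ and let $s_j\to0$, so that $u_i\to1$. The accounts change by $-e_i$ if $i$ wins, and by $-se_i-e_j$ if $j$ wins.
\end{itemize}
These limits hold for every $q$. We only ever ask them to satisfy strict inequalities, so they can be replaced by actual moves.

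\begin{proof}[Proof of Lemma \ref{seed}]
The one-shot accounts $(u_1,u_2)$ are affine in $q$, with slope
\[
v=\big(p_0(\beta)-\beta p_0'(\beta),\ -p_0(\beta)-\beta p_0'(\beta)\big).
\]
Since $v_1-v_2=2p_0(\beta)>0$, we have $v\ne0$.

For small $(y,y')\in\R^2$, consider this rule for two contests. The first uses $q=1/2$. The second uses $1/2+y+y'$ if player 1 won the first, and $1/2+y$ otherwise. The stakes in the first contest are $s_1=1+y'v_1>0$ and $s_2=1-y'v_2>0$, so the rule is admissible. Up to additive constants, its accounts are
\[
w_1=yv_1+s_1u_1(\theta),\qquad w_2=(y+y')v_2+s_2u_2(\theta),\qquad\theta=\beta s_1/s_2,
\]
where the $u_i$ are computed from $z=z_{1/2}$. Put
\[
\alpha_1=\beta u_1'(\beta)=-\beta^2z''(\beta),\qquad \alpha_2=-\beta u_2'(\beta)=2\beta z'(\beta)+\beta^2z''(\beta).
\]
Both are positive, and $\alpha_1+\alpha_2=2h=1-u_1-u_2$. At $y=y'=0$ we have $\partial w/\partial y=v$ and
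\[
\frac{\partial w}{\partial y'}=\big(v_1u_1+\alpha_1(v_1+v_2),\ v_2(1-u_2)-\alpha_2(v_1+v_2)\big).
\]
The Jacobian determinant is
\[
v_1v_2(\alpha_1+\alpha_2)-(v_1+v_2)(\alpha_2v_1+\alpha_1v_2)=-\alpha_2v_1^2-\alpha_1v_2^2<0 .
\]
By the inverse function theorem, $\W_2$ contains a disc.

Running one admissible rule after another, with the second ignoring the history of the first, leaves all stakes unchanged. Hence $\W_m+\W_n\subset\W_{m+n}$, and $\W_{2m}$ contains a disc of $m$ times the radius.
\end{proof}

\begin{proof}[Proof of Theorem \ref{folk}]
Let $\bar y_i=\bar x_i/V_i$ and $g=(\nu-\bar y_1,\,1-\nu-\bar y_2,\,\nu)$. Then $g_1,g_2>0$ and $g_1+g_2<1$.

An \emph{extended move} is a move with $q=1/2$ together with a number $\omega$. Let $\Delta^i\in\R^3$ consist of the change \eqref{move} in the accounts when $i$ wins, followed by a third coordinate. This coordinate is $-P_1+\omega P_2$ for $i=1$, and $-P_1-\omega P_1$ for $i=2$. With $y_i=s_ih$, we have
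\[
P_1\Delta^1+P_2\Delta^2=-f,\qquad f=(P_1-y_1,\ P_2-y_2,\ P_1).
\]
Every pair $y_1,y_2>0$ arises from some move, and then $P_1=z_{1/2}(\beta y_1/y_2)$.

\emph{Step 1: for each unit vector $\lambda\in\R^3$, some extended move has $\lambda\cdot(g+\Delta^i)<0$ for both $i$.}

Suppose that $\lambda_3\ne0$. We can choose $\omega$ so that $\lambda\cdot\Delta^1=\lambda\cdot\Delta^2$, and both then equal $-\lambda\cdot f$. So it suffices to make
\[
\lambda\cdot(f-g)=(\lambda_1-\lambda_2+\lambda_3)(P_1-\nu)+\lambda_1(\bar y_1-y_1)+\lambda_2(\bar y_2-y_2)
\]
positive. If $\lambda_i<0$ for some $i\in\{1,2\}$, take $y_i$ large and keep $y_j$ fixed. Otherwise, choose $y_1/y_2$ so that $P_1-\nu$ has the sign of its coefficient, and scale down until $y_i<\bar y_i$ for both $i$. All three terms are then nonnegative. One is positive, because the three coefficients cannot all vanish.

Suppose that $\lambda_3=0$. There are three cases.
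\begin{itemize}
\item If $\lambda_1,\lambda_2<0$, take $s_i=s/|\lambda_i|$. Then $\lambda\cdot\Delta^i=|\lambda_i|-2sh$, where $h>0$ does not depend on $s$. A large $s$ works.
\item If $\lambda_i>0$ and $\lambda_i\ge\lambda_j$, use a concession to $i$ with a large stake $s$. Then $\lambda\cdot(g+\Delta^i)\le\lambda_i(g_1+g_2-1)<0$, and $\lambda\cdot\Delta^j=-s\lambda_i-\lambda_j\to-\infty$.
\item If $\lambda_i=0$ and $\lambda_j=-1$, take $s_j=1$. Both inner products equal $u_j-g_j$, and $u_j\to0$ as $s_i\to\infty$.
\end{itemize}

\emph{Step 2: staying in a ball.} By compactness of the sphere, there are $\eta>0$ and a finite list of extended moves such that, for each unit $\lambda$, one of them has $\lambda\cdot(g+\Delta^i)\le-\eta$ for both $i$. Let $D$ bound $|g+\Delta^i|$ over the list, and let $\rho=\max\{D,D^2/(2\eta)\}$. Given $v\in\R^3$ with $|v|\le\rho$, use the move for $\lambda=v/|v|$, or any listed move if $v=0$. Then
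\[
|v+g+\Delta^i|^2\le|v|^2-2\eta|v|+D^2\le\rho^2 .
\]
The last inequality holds at $|v|=0$ and at $|v|=\rho$, and hence in between by convexity.

\emph{Step 3: the rule.} By Lemma \ref{seed}, some $\W_{n_0}$ contains the closed disc of radius $\rho$ around a point $a$. Start from $v=0$. In each of the first $T-n_0$ contests, use the move of Step 2, and replace $v$ by $v+g+\Delta^i$ if player $i$ wins. With $n_0+m$ contests left, assign the accounts $a+m(g_1,g_2)+(v_1,v_2)$. These obey \eqref{move} and lie in $\W_{n_0}$ when $m=0$. So they are the accounts of an admissible rule.

The initial accounts are $w_i=g_iT+O(1)$. In each of the first $T-n_0$ contests the expected change in $v_3$ is $\nu-P_1$, and $|v_3|\le\rho$ throughout. Thus $N_1=\nu T+O(1)$, and $X_i=V_i(N_i-w_i)=\bar x_iT+O(1)$. Since $\bar x_1$ can be arbitrarily close to $V_1$, we get $\Gamma(T)/T\to0$.
\end{proof}

\section{Proofs for Section 4 (Effort-maximizing rules)}

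By concavity, $p(\theta)/\theta$ is decreasing. We use this freely, together with the facts
\[
p(1/n)\ge p(1)/n,\qquad H(n)\ge p(1)\log n,\qquad H(n)\ge np(1/n),\qquad H(n)=o(n).
\]
For accounts $w$, write $\sigma=w_1+w_2$ and $d=|w_1-w_2|$. The player with the larger account is the \emph{leader} and the other is the \emph{trailer}; if $d=0$, the choice is arbitrary. We write $w',\sigma',d'$ for the values at a successor.

Our constructions use moves in which all ties go to one player $i$. Put
\[
t=\frac{V_js_j}{V_is_i},\qquad P=p(t),\qquad h=tp'(t).
\]
Then player $j$ wins with probability $P$, and by \eqref{move} the pair $(w_i,w_j)$ changes by
\begin{equation}\label{lop}
\begin{array}{ll}
\big(s_i(P+h)-1,\ -s_j(P-h)\big)&\text{if $i$ wins},\\[3pt]
\big(-s_i(1-P-h),\ s_j(1-P+h)-1\big)&\text{if $j$ wins}.
\end{array}
\end{equation}

\subsection{Two auxiliary lemmas}

\begin{lemma}\label{induct}
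Under Assumptions \ref{a1} and \ref{a2}, let $R_L$, for integers $L\ge L_0$, be bounded open subsets of $\R^2$. Suppose that for each $L>L_0$ and $w\in R_L$, some move, truce or concession has both successors in $R_{L-1}$. Then there are $a$ and $n_0$ such that $a+R_L\subset\W_{n_0+L-L_0}$ for all $L\ge L_0$.
\end{lemma}

\begin{proof}
Lemma \ref{seed} gives the case $L=L_0$. The changes \eqref{move} do not depend on $w$, so the hypothesis also holds for the sets $a+R_L$. The claim follows by induction.
\end{proof}

By Assumption \ref{a3}, there is $\eps\in(0,1]$ with $\theta p'(\theta)\ge\eps p(\theta)$ on $(0,2\beta]$. Define
\[
c=\frac{p(2\beta)}{2\beta^2},\qquad\kappa=\frac{3+2/c}{\eps},\qquad K=32\kappa^2,
\]
\[
G(d)=K\log\Big(1+\frac d{2K}\Big),\qquad\Phi(w)=\min\{w_1,w_2\}+G(d).
\]
Let $i$ be the leader and $\pi=G'(d)=K/(2K+d)\in(0,1/2]$. The \emph{fight} at $w$ is the move that gives ties to $i$ and has stakes
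\[
s_i=\frac\kappa\pi,\qquad s_j=\frac{(1+\eps)\kappa}{1-\pi}.
\]

\begin{lemma}\label{fight}
Under Assumptions \ref{a1} and \ref{a3}, there is a constant $C_0$ such that the fight at any $w$ has the following properties.
\begin{enumerate}
\item[(i)] Whoever wins, $\sigma$ and $d$ rise by at most $C_0p(\pi)/\pi$.
\item[(ii)] If the leader wins, $d'\ge d+1$. If the trailer wins, $d'\le\max\{d,6\kappa\}$.
\item[(iii)] Whoever wins, $\Phi$ rises by at least $c\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\pi/\beta\le t\le4\beta\pi\le2\beta$. Hence
\[
c\pi\le P\le4\beta p(\pi),\qquad\eps P\le h\le P,\qquad\kappa\le s_j\le4\kappa\le2\kappa/\pi .
\]
Let $x=w_i-w_j$, which equals $d$ before the move.

If the leader wins, then $s_iP\ge\kappa c\ge2$, so \eqref{lop} shows that $x$ rises by an amount in $[1,4\kappa P/\pi]$. Also $\sigma$ rises by at most $2\kappa P/\pi$. If the trailer wins, then $s_j(1-P+h)\ge\kappa\eps\ge1$, so $x$ falls by an amount in $[0,3\kappa/\pi]$. Also $\sigma$ rises by at most $4\kappa$. Since $3\kappa/\pi\le6\kappa+d$ and $p(\pi)/\pi\ge p(1)$, parts (i) and (ii) follow.

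For (iii), write $\Phi=\sigma/2-\psi(x)$ with $\psi(x)=|x|/2-G(|x|)$. Since $G'(0)=1/2$, the function $\psi$ is twice continuously differentiable, with $\psi''(x)=K/(2K+|x|)^2$. The partial derivatives of $\Phi$ at $w$ with respect to $w_i$ and $w_j$ are $\pi$ and $1-\pi$.

The change in $x$ is at most $4\kappa/\pi\le(2K+d)/2$ in absolute value, so $\psi''\le4\pi^2/K$ along the way. The second-order Taylor remainder is therefore at most $(2\pi^2/K)(4\kappa P/\pi)^2=P^2$ if the leader wins, and at most $1$ if the trailer wins. The first-order terms in the two cases are
\begin{align*}
\kappa\big(2h-\eps(P-h)\big)-\pi&\ \ge\ \kappa\eps P-P/c\ \ge\ 3P,\\
\kappa\big(2h+\eps(1-P+h)\big)-(1-\pi)&\ \ge\ \kappa\eps-1\ \ge\ 2 .
\end{align*}
In both cases $\Phi$ rises by at least $P\ge c\pi$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Lemma \ref{triangle}]
Let $\gamma=10(1+K)$. For a constant $b\ge K/p(1)$ to be chosen, define
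\[
F_L(w)=\Phi(w)-\gamma d/L,\qquad R_L=\{w:\ \sigma<L,\ F_L(w)>bH(L)\}.
\]
We have $G(d)\le K\log L+K\log(1+d/(2KL))\le bH(L)+d/(2L)$. So both accounts are positive on $R_L$. In particular, $R_L$ is bounded and open, and $d<L$ on it. We verify the hypothesis of Lemma \ref{induct} for large $L$. Let $w\in R_L$.

\emph{Case 1: $\min\{w_1,w_2\}\ge L/8$.} Use a truce. Then $\sigma'<L-1$ and $F_{L-1}(w')\ge L/8-1-\gamma$. This exceeds $bH(L-1)$ for large $L$.

\emph{Case 2: $\min\{w_1,w_2\}<L/8$ and $d\le L/4$.} Use the fight. Here $\sigma<L/2$ and $1/\pi\le L$. By Lemma \ref{fight}, $\sigma$ and $d$ rise by at most $C_0Lp(1/L)=o(L)$, so $\sigma'<L-1$. Moreover, $\Phi$ rises, and
\[
\frac{d'}{L-1}-\frac dL=\frac{d'-d}{L-1}+\frac d{L(L-1)}\le O(p(1/L)).
\]

\emph{Case 3: $\min\{w_1,w_2\}<L/8$ and $d>L/4$.} Use a concession to the leader with stake $d/2$. Then $\sigma'\le\sigma-1<L-1$. If the leader wins, then $d'=d-1$. So $\Phi$ falls by at most $G'(d-1)=O(1/L)$, and $d'/(L-1)\le d/L$. If the trailer wins, then $d'=d/2+1$. So $\Phi$ falls by at most $1+K\log2$, while $d/L-d'/(L-1)\ge1/10$ for large $L$. By the choice of $\gamma$, we then have $F_{L-1}(w')\ge F_L(w)$.

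In Cases 2 and 3 we have shown that $F_{L-1}(w')\ge F_L(w)-O(p(1/L))$, with a constant that does not depend on $b$. Take $b$ at least as large as this constant. Then $F_{L-1}(w')>bH(L-1)$, as required. Finally, take $L_0$ large enough for all three cases.

Lemma \ref{induct} now gives $a+R_{n-n_0+L_0}\subset\W_n$ for $n\ge n_0$. The set $R_L$ contains every $w$ with $\min\{w_1,w_2\}>bH(L)+\gamma$ and $\sigma<L$. Also $H(n-n_0+L_0)\le H(n)+L_0$ and $H(n)\ge p(1)$. So the lemma holds for $n\ge n_0$ with a large $C$. For $n<n_0$ it is vacuous once $C\ge n_0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{rate}]
Let $C$ be as in Lemma \ref{triangle}, and let $T$ be large. If $V_1=V_2$, take $w_1=w_2=CH(T)$ and use \eqref{loss}. If $V_1>V_2$, we construct a rule with $w_1,w_2,N_2=O(H(T))$. Set
\[
\bar s=\frac{4\beta}{\eps p(1)},\quad\delta=\frac\eps6,\quad\eta=\frac\eps{96},\quad\Xi=\frac{\log(1+T)}\delta,\quad M=\Big\lceil\frac{16}\eps\Big(\Xi+\frac{\log T}\eta\Big)\Big\rceil,
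\]
\[
A=CH(T)+3\bar sM,\qquad D=\bar s+2\bar sH(T).
\]
Then $M$, $A$ and $D$ are all $O(H(T))$.

Start from the accounts $(A,A)$, and write $y=w_1-A$ and $y^+=\max\{y,0\}$. In an initial phase, give ties to player 1 and use the stakes
\[
s_1=\bar s+\delta y^+,\qquad s_2=\bar s .
\]
Let $J$ count player 2's wins, and let $n$ be the number of contests left. End the phase as soon as $J=M$ or $n-\sigma\le C+D$.

\emph{Step 1: one contest.} Here $t=\bar s/(\beta s_1)\le1$. So $P\le p(1)\le1/2$ and $s_1P\ge p(1)\bar s/\beta=4/\eps$. By \eqref{lop}:
\begin{itemize}
\item If player 1 wins, $y$ rises by an amount in $[(1+3\eps/4)s_1P,\ 2s_1P]$, and $w_2$ falls by an amount in $[0,\bar sP]$.
\item If player 2 wins, $y$ falls by an amount in $[0,s_1(1-P)]$, and $w_2$ rises by an amount in $[0,\bar s-1]$.
\end{itemize}
Define $\xi=\int_0^y(\bar s+\delta x^+)^{-1}\,dx$. Since $y$ changes by at most $s_1$, the quantity $\bar s+\delta x^+$ stays between $(1-\delta)s_1$ and $(1+\delta)s_1$ over the step. By the choice of $\delta$, the change in $\xi$ is at least
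\begin{equation}\label{xi}
(1+\eps/2)P\ \text{ if player 1 wins},\qquad-(1+\eps/4)(1-P)\ \text{ if player 2 wins}.
\end{equation}

\emph{Step 2: admissibility.} We claim that throughout the phase, including at its end,
\begin{equation}\label{inv}
\xi\le\Xi,\qquad w_1\ge A-2\bar sM,\qquad|w_2-A|\le3\bar sM,\qquad n-\sigma\ge C .
\end{equation}
This holds at the start. Suppose that it holds before a contest of the phase. Then both accounts are positive and $n>C+D>1$, so the contest exists. Also $y\le T$ and $s_1\le\bar sT$. After the contest $y\le(1+\bar s)T$, which gives $\xi\le\Xi$.

Let $\Sigma$ be the sum of $P$ over the contests won so far by player 1. By \eqref{xi}, $\xi\ge\Sigma-2M$. Hence $\xi\ge-2M$ and $\Sigma\le\Xi+2M\le3M$. These give the bounds on $w_1$ and $w_2$.

Finally, $s_1P\le s_1p(\bar s/s_1)\le\bar sTp(1/T)\le\bar sH(T)$. So $n-\sigma$ falls by at most $D$ from a level above $C+D$. This proves \eqref{inv}.

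By \eqref{inv} and Lemma \ref{triangle}, the accounts at the end of the phase lie in $\W_n$. Continuing with a rule that delivers them gives an admissible rule with initial accounts $(A,A)$.

\emph{Step 3: player 2's wins.} Let $Z=\eps J/16-\xi$. By \eqref{xi}, the increment of $Z$ is at most a random variable $\zeta$ that equals $\eps/16+(1+\eps/4)(1-P)$ with probability $P$, and $-(1+\eps/2)P$ otherwise. Since $P\le1/2$, conditionally on the past,
\[
\E\zeta=\frac{\eps P}{16}-\frac{\eps P(1-P)}4\le-\frac{\eps P}{16},\qquad\E\zeta^2\le6P,\qquad|\zeta|\le2 .
\]
Hence $\E e^{\eta\zeta}\le1+\eta\E\zeta+\eta^2\E\zeta^2\le1$. So $e^{\eta Z}$, stopped at the end of the phase, is a supermartingale that starts at $1$. If the phase ends with $J=M$, then $e^{\eta Z}\ge T$. This event therefore has probability at most $1/T$.

Otherwise the phase ends with $n-w_1\le C+D+A+3\bar sM=O(H(T))$. Player 1 expects at least $w_1$ further wins, so player 2 expects at most $n-w_1$. Altogether $N_2\le M+T\cdot(1/T)+O(H(T))=O(H(T))$, and \eqref{loss} completes the proof.
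\end{proof}

\begin{proof}[Proof of Theorem \ref{bounded}]
Assumption \ref{a3} holds because $0<p'(0)<\infty$. The hypotheses also give
\[
p(t)+tp'(t)\le t,\qquad p(t)-tp'(t)=O(t^2)\qquad(0<t\le2).
\]
By Lemma \ref{fight}, a fight raises $\sigma$ and $d$ by at most $C_0$. If the leader wins a fight, the trailer's account falls by $s_j(P-h)=O((1+d)^{-2})$.

\emph{Step 1: a bounded replacement for $G$.} Choose $d_0\ge6\kappa$ so that, for $d>d_0$, this fall is at most $\frac12(1+d)^{-3/2}$ and $G'(1+d)\ge(1+d)^{-3/2}$. Let $B=K\sqrt{d_0+C_0}$, and define
\[
\hat G(d)=\int_0^d\min\{G'(x),Bx^{-3/2}\}\,dx,\qquad\hat\Phi(w)=\min\{w_1,w_2\}+\hat G(d).
\]
The function $\hat G$ is bounded, increasing and concave, and $G-\hat G$ is nondecreasing. Since $G'(x)\le K/x$, we have $\hat G=G$ on $[0,d_0+C_0]$.

We claim that a fight raises $\hat\Phi$ by at least $c_1(1+d)^{-3/2}$, for a constant $c_1>0$. If $d\le d_0$, this follows from Lemma \ref{fight}(iii). If $d>d_0$ and the trailer wins, then $d'\le d$, so $\hat\Phi$ rises at least as much as $\Phi$. If $d>d_0$ and the leader wins, then $d'\ge d+1$, so $\hat G$ rises by at least $(1+d)^{-3/2}$. The trailer's account falls by at most half of this amount. This proves the claim.

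\emph{Step 2: the regions.} For a constant $b>0$ to be chosen, let
\[
F_L(w)=\hat\Phi(w)-\frac{12d}L,\qquad m_L=\sup\hat G+b\sum_{n=1}^Ln^{-6/5},\qquad R_L=\{w:\ \sigma<L,\ F_L(w)>m_L\}.
\]
The sequence $m_L$ is bounded. Both accounts are positive on $R_L$, so this set is bounded and open. We verify the hypothesis of Lemma \ref{induct} for large $L$. Let $w\in R_L$.

\emph{Case 1: $\min\{w_1,w_2\}\ge\sqrt L$.} Use a truce. Then $\sigma'<L-1$ and $F_{L-1}(w')\ge\sqrt L-13>m_{L-1}$.

\emph{Case 2: $\min\{w_1,w_2\}<\sqrt L$ and $d\le L^{3/5}$.} Use the fight. Then $\sigma'=o(L)$. By Step 1, $\hat\Phi$ rises by at least a constant times $L^{-9/10}$, while $d'/(L-1)-d/L\le O(1/L)$. So $F_{L-1}(w')\ge F_L(w)$.

\emph{Case 3: $\min\{w_1,w_2\}<\sqrt L$ and $d>L^{3/5}$.} Here $d\le\sigma\le2d$. Put $\mu=(1+L^{-1/4})(1-\sigma/L)\in(0,2)$. Then
\begin{equation}\label{mu}
\mu<L-\sigma,\qquad L^{-1/4}-\frac{4d}L\le\mu-1\le L^{-1/4}-\frac dL .
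\end{equation}
Give ties to the leader $i$. Set $s_i=d/2$ and $s_j=ts_i$, where $t\in(0,1)$ solves $p(t)+tp'(t)=\mu/s_i$. Such a $t$ exists for large $L$ by the intermediate value theorem. Since $p(1)t\le P+h\le t$, we have $\mu\le s_j\le2/p(1)$ and $t=O(1/d)$. Therefore
\[
\rho:=s_j(P-h)=O(d^{-2})=O(L^{-6/5}).
\]

If the leader wins, $(w_i,w_j)$ changes by $(\mu-1,-\rho)$. By \eqref{mu}, $\sigma'<L-1$ and
\[
d-\frac{4d}L\le d'\le\frac{(L-1)d}L+L^{-1/4}+\rho .
\]
So $\hat G$ falls by at most $O(d^{-3/2}\cdot d/L)=O(L^{-13/10})$, and $d'/(L-1)\le d/L+O(L^{-5/4})$. Hence $F_{L-1}(w')\ge F_L(w)-O(L^{-6/5})$, with a constant that does not depend on $b$. Taking $b$ at least as large as this constant gives $F_{L-1}(w')>m_{L-1}$.

If the trailer wins, $(w_i,w_j)$ changes by $(\mu-d/2,\ s_j-1-\rho)$. So $\sigma'=\sigma-d/2+O(1)<L-1$, the leader stays the same, and $d'=d/2+O(1)$. By \eqref{mu}, the trailer's account changes by at least $L^{-1/4}-4d/L-\rho$. Also $\hat G$ falls by at most $O(d^{-1/2})=O(L^{-3/10})$, and $d/L-d'/(L-1)\ge d/(3L)$. Adding up,
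\[
F_{L-1}(w')-F_L(w)\ge L^{-1/4}-O(L^{-3/10})\ge0 .
\]

\emph{Step 3: conclusion.} Lemma \ref{induct} applies with a large $L_0$. Let $m=1+\sup_Lm_L$. The point $(m,m)$ lies in $R_L$ for all large $L$. So the fixed pair $a+(m,m)$ lies in $\W_T$ for all large $T$. By \eqref{loss}, $\Gamma(T)$ is bounded.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of the lower bound in Theorem \ref{rate}]
By Lemma \ref{stage}, at every history of an admissible rule the stakes are either both positive or both nonpositive. In either case \eqref{move} holds, with $u_1,u_2\in[0,1]$.

\emph{Case 1: $p'(0)>1/2$.} We have $z_1\ge z_0=p$, both functions are concave and vanish at zero, and $z_q$ is affine in $q$. So there are $\alpha>1/2$ and $\theta_0>0$ with $z_q'(\theta)\ge\alpha$ for all $q$ and all $\theta\le\theta_0$. Let $\underline u=\min_q\big(z_q(\theta_0)-\theta_0z_q'(\theta_0)\big)>0$. Choose $\gamma\in(0,1/3)$ so small that
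\[
(2-\gamma)(1-3\gamma)\alpha\ge1,\qquad(1-3\gamma)\underline u\ge2\gamma .
\]
For $n\ge1$, define $\ell_n=\inf\{w_1-\gamma w_2/n:\ w\in\W_n\}$. We claim that
\begin{equation}\label{rec}
\ell_{n+1}\ge\ell_n+(1-3\gamma)\gamma^2p(1/n).
\end{equation}

Take an admissible rule for $n+1$ contests with accounts $w$, and put $\mu=\gamma/n$. Both successors of $w$ lie in $\W_n\subset[0,n]^2$, so $\mu s_2\le\mu(n+1)\le2\gamma$. By \eqref{move},
\[
w_1-\frac{\gamma w_2}{n+1}\ \ge\ w_1-\mu w_2\ \ge\ \ell_n+\max\{A_1,A_2\},
\]
where
\[
A_1=1-s_1(1-u_1)-\mu s_2u_2,\qquad A_2=s_1u_1+\mu\big(s_2(1-u_2)-1\big).
\]
If $s_1\le1-3\gamma$, then $A_1\ge\gamma$. So suppose that $s_1>1-3\gamma$. Then both stakes are positive and $\theta=\beta s_1/s_2$. If $\theta>\theta_0$, then $u_1\ge\underline u$, because $u_1$ increases in $\theta$. This gives $A_2\ge2\gamma-\mu\ge\gamma$. If $\theta\le\theta_0$, then
\[
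s_2(1-u_2)=s_2(P_1+h)\ge2s_2h=2\beta s_1z_q'(\theta)\ge1+\gamma s_1z_q'(\theta).
\]
A concave function lies below its tangents, so
\[
A_2\ge s_1\big(z_q(\theta)+(\gamma\mu-\theta)z_q'(\theta)\big)\ge s_1z_q(\gamma\mu)\ge(1-3\gamma)\,p(\gamma^2/n)\ge(1-3\gamma)\gamma^2p(1/n).
\]
This proves \eqref{rec}. Since $\ell_1\ge-\gamma$, every $w\in\W_T$ has
\[
w_1\ge\ell_T\ge(1-3\gamma)\gamma^2H(T-1)-\gamma .
\]
As $H(T)\to\infty$, \eqref{loss} gives $\Gamma(T)=\Omega(H(T))$.

\emph{Case 2: $V_1>V_2$ and $p'(0)\le1/2$.} Now $H(T)\le(1+\log T)/2$, so it suffices to show that $\Gamma(T)=\Omega(\log T)$. Fix an admissible rule. With $n$ contests left and current accounts $w$, let
\[
Y=1+(T-n)+w_1+w_2 .
\]
By \eqref{move}, the conditional expected increment of $Y$ is $h(s_1+s_2)$. This is zero when the stakes are nonpositive.

When the stakes are positive, let $i$ be a player with $V_is_i\ge V_js_j$. Then $s_j\le\beta s_i$ and $u_i\ge u_*:=\min_q\big(z_q(1)-z_q'(1)\big)>0$. His account after a loss is nonnegative, so $s_iu_i\le w_i\le Y$. Hence $s_1+s_2\le C_1Y$ with $C_1=(1+\beta)/u_*$.

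Since $h\le P_2$ and the logarithm is concave, the conditional expected increment of $\log Y$ is at most $C_1P_2$. At the end, $Y=1+T$. Summing over the contests gives, for the initial accounts $w$,
\[
\log(1+T)\le\log(1+w_1+w_2)+C_1N_2\le w_1+w_2+C_1N_2 .
\]
Because $V_1>V_2$, \eqref{loss} gives $\Gamma(T)=\Omega(\log T)$.
\end{proof}

\section{Proofs for Section 5 (Discussion)}

\begin{proof}[Proof of Lemma \ref{champion}]
Since $p_0(\theta)=p_0(1/\theta)$, we have $p_0'(1)=0$. So equal positive stakes give $h=p'(1)$ for every $q$. In the last contest both stakes equal $1$.

Suppose that, with $n$ contests left, both stakes equal $s>0$ and the continuation accounts depend only on who becomes champion, symmetrically in the players. The two players then have the same account after a loss, and the current champion wins with a probability that is higher by $\tau$. So the current accounts again depend only on who is champion, and the champion's exceeds the challenger's by $\tau s$. With $n+1$ contests left, both stakes therefore equal $1+\tau s$.

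By induction, the rule is admissible and $s=(1-\tau^n)/(1-\tau)$. The limit follows from $1-\tau=2p(1)$, and $p'(1)<p(1)$ by strict concavity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{random}]
The rules constructed above remain available, so the upper bounds hold. For the lower bounds, note that the accounts before a lottery are the average of the accounts after it. In Case 1 of the proof of the lower bound, let $\W_n$ consist of the accounts before the lottery. The bound on $w_1-\gamma w_2/(n+1)$ holds after each realization, and it survives averaging because it is linear. In Case 2, a lottery leaves the mean of $Y$ unchanged, so it cannot raise the mean of $\log Y$.
\end{proof}

\end{document}
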